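# A Short Proof of Convergence for the Fast Marching Approximation of Traffic Congestion Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract**

Benmansour, Carlier, Peyré and Santambrogio showed that their Fast Marching discretization of the dual congested traffic problem $\Gamma$-converges, and that its minimizers and minimal values converge. We give a simpler, self-contained proof in their setting: a bounded convex planar domain, an arbitrary transport plan, and metrics in $L^p$, $p>2$, with the weak topology. Both inequalities of $\Gamma$-convergence are obtained by transferring subsolutions of the eikonal equation between the grid and the domain. No viscosity solution theory is used, and the recovery sequence is explicit.

**Keywords:** traffic congestion, Wardrop equilibria, eikonal equation, Fast Marching Method, $\Gamma$-convergence.

**AMS subject classifications:** 49M25, 49J45, 65K10.

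## 1 Introduction

On a congested road network, travel times depend on the routes that all the drivers choose. Wardrop [14] defined an equilibrium as a state in which nobody can save time by changing route, and Beckmann, McGuire and Winsten [4] characterized such states by a convex program. Carlier, Jimenez and Santambrogio [6] extended the theory to a planar domain in which any path may be used.

Benmansour, Carlier, Peyré and Santambrogio [5] compute the equilibrium metric of this model by minimizing a dual functional, with geodesic distances evaluated by the Fast Marching Method [13]. Their main result, [5, Theorem 5.5], is that the discrete functionals $\Gamma$-converge and that their minimizers and minima converge. Later $\Gamma$-convergence theorems, by Baillon and Carlier [1] and by Hatchi [9], concern dense networks and have different, anisotropic limits. We know of no other proof for the Fast Marching scheme.

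In [5], the $\Gamma$-limsup inequality is reduced by density to smooth metrics. It is then deduced from the convergence of the scheme to the viscosity solution of the eikonal equation [12, 3]. The $\Gamma$-liminf inequality is proved by estimating ascending and descending slopes on rectangles, taking a weak limit for each coordinate, and recombining the limits by convexity. Both parts also rest on two approximation results, [6, Lemmas 3.4 and 3.5].

The present proof needs none of these steps. Each distance, discrete or continuous, is the largest increment of a subsolution, so it suffices to move subsolutions in both directions.

- *From the grid to the domain.* The upwind inequality implies, for each direction, a linear difference inequality with constant coefficients. This passes to weak limits by one summation by parts.
- *From the domain to the grid.* After smoothing at scale $h^{1/4}$, where $h$ is the mesh size, all subsolutions for a metric $\xi$ become discrete subsolutions for a single explicit metric close to $\xi$. This is Taylor's formula.

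Apart from elementary functional analysis, the only tool is Morrey's inequality. The estimates are uniform in the source and the target and hold up to the boundary, two points left implicit in [5].

Several ingredients are borrowed. The description of distances by maximal subsolutions is classical [11], and has been used for computation in [8]. Lemmas 2.2 and 3.2 below are versions of [5, Lemmas 5.3 and 5.2], and compactness by affine interpolation is also taken from [5]. Smoothing a subsolution to obtain a one-sided bound for a monotone scheme is an idea of Krylov [10], developed by Barles and Jakobsen [2]. Lemma 3.1(ii) is a known property of convex polyominoes [7]. Everything we use from this list is proved below.

Section 2 presents the continuous problem and section 3 its discretization. The two transfers and the convergence theorem are in section 4.

## 2 The model

### 2.1 Notations and definitions

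The data are those of [5]. The set $\Omega\subset\mathbb R^2$ is open, bounded and convex, and $\gamma$ is a probability measure on $\overline\Omega\times\overline\Omega$. The congestion function $g:\Omega\times\mathbb R_+\to\mathbb R_+$ is continuous, strictly increasing in its second variable, and satisfies
$$a\,i^\alpha\le g(x,i)\le b\,(i^\alpha+1)$$
for some $a,b>0$ and $\alpha\in(0,1)$.

Set $p=1+1/\alpha>2$ (this is $q^*$ in [5]), $\beta=1-2/p$ and $\xi_0=g(\cdot,0)$. We write $L^p_+$ for the nonnegative functions in $L^p(\Omega)$. The letter $C$ denotes constants that depend only on the data.

For $t\ge0$ and $\xi\in L^p_+$, let
$$H^*(x,t)=\sup_{i\ge0}\Big\{ti-\int_0^i g(x,s)\,ds\Big\},\qquad F(\xi)=\int_\Omega H^*(x,\xi(x))\,dx.$$
The convex function $H^*(x,\cdot)$ vanishes on $[0,\xi_0(x)]$. It is strictly convex on $[\xi_0(x),\infty)$, where its derivative is the inverse of $g(x,\cdot)$. The bounds on $g$ give
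$$C^{-1}(t-b)_+^p\le H^*(x,t)\le Ct^p. \tag{2.1}$$
Thus $F$ is convex and continuous on $L^p_+$, hence weakly lower semicontinuous.

For a continuous $\eta\ge0$ on $\overline\Omega$, let $c_\eta(x,y)$ be the infimum of $\int_0^1\eta(\sigma)|\dot\sigma|\,dt$ over Lipschitz paths $\sigma$ in $\overline\Omega$ from $x$ to $y$. For $\xi\in L^p_+$, the distance is defined in [5, 6] as
$$\overline c_\xi=\sup\big\{c:\ c_{\eta_n}\to c\text{ uniformly, for some }\eta_n\in C^0(\overline\Omega,\mathbb R_+)\text{ with }\eta_n\to\xi\text{ in }L^p\big\}.$$
The dual problem consists in minimizing over $L^p(\Omega)$ the functional
$$J(\xi)=F(\xi)-\int\overline c_\xi\,d\gamma\quad\text{if }\xi\ge\xi_0,\qquad J(\xi)=+\infty\quad\text{otherwise.}$$
When a Wardrop equilibrium exists, its metric is the minimizer of $J$ [5, Theorem 4.1]. This motivates the problem, but is not used below.

### 2.2 Geodesic distances and subsolutions

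Morrey's inequality states that every $v\in W^{1,p}(\Omega)$ has a continuous representative on $\overline\Omega$, with
$$|v(x)-v(y)|\le C\|\nabla v\|_p\,|x-y|^\beta. \tag{2.2}$$
Consequently, if the $\nabla v_n$ are bounded in $L^p$ and each $v_n$ vanishes somewhere, a subsequence of $(v_n)$ converges uniformly to an element of $W^{1,p}(\Omega)$.

For $\xi\in L^p_+$, the set of subsolutions is
$$\mathcal S(\xi)=\{v\in W^{1,p}(\Omega):\ |\nabla v|\le\xi\text{ a.e.}\}.$$
Using a countable dense set of directions, one sees that $v\in W^{1,p}(\Omega)$ belongs to $\mathcal S(\xi)$ if and only if
$$-\int_\Omega v\;\theta\cdot\nabla\varphi\le\int_\Omega\xi\varphi\qquad\text{for all unit vectors }\theta\text{ and all }0\le\varphi\in C_c^\infty(\Omega). \tag{2.3}$$

Convexity lets us smooth functions without leaving $\Omega$. Fix once and for all a probability density $\rho\in C_c^\infty(\Omega)$. For $0<\varepsilon\le1/2$, $f\in L^p(\Omega)$ and $x\in\overline\Omega$, set
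$$R_\varepsilon f(x)=\int_\Omega f\big((1-\varepsilon)x+\varepsilon y\big)\rho(y)\,dy=\frac1{\varepsilon^2}\int_\Omega f(y)\,\rho\Big(\frac{y-(1-\varepsilon)x}{\varepsilon}\Big)dy.$$

**Lemma 2.1.** *The function $R_\varepsilon f$ is smooth, has Lipschitz constant at most $C\varepsilon^{-3}\|f\|_p$, and tends to $f$ in $L^p$ as $\varepsilon\to0$. If $v\in\mathcal S(\xi)$, then on $\overline\Omega$*
$$|\nabla R_\varepsilon v|\le R_\varepsilon\xi,\qquad \operatorname{Lip}(\nabla R_\varepsilon v)\le C\varepsilon^{-3}\|\xi\|_p,\qquad |R_\varepsilon v-v|\le C\varepsilon^\beta\|\xi\|_p. \tag{2.4}$$

*Proof.* Smoothness and the Lipschitz bound come from the second expression for $R_\varepsilon f$. The first shows that $\|R_\varepsilon f\|_p\le2\|f\|_p$, and that $R_\varepsilon f\to f$ uniformly when $f\in C^0(\overline\Omega)$. Convergence in $L^p$ follows for every $f$. The identity $\nabla R_\varepsilon v=(1-\varepsilon)R_\varepsilon\nabla v$ gives the first two estimates in (2.4), and (2.2) gives the third. □

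**Lemma 2.2.** *For $\xi\in L^p_+$ and $x,y\in\overline\Omega$,*
$$\overline c_\xi(x,y)=\sup\{v(y)-v(x):\ v\in\mathcal S(\xi)\}.$$
*In particular, $\overline c_\xi(x,y)$ is continuous in $(x,y)$ and concave in $\xi$.*

*Proof.* For continuous $\eta\ge0$, appending a segment to a path gives
$$|c_\eta(x,y)-c_\eta(x,y')|\le|y-y'|\max_{[y,y']}\eta,$$
so $c_\eta(x,\cdot)\in\mathcal S(\eta)$. If $c=\lim c_{\eta_n}$ is as in the definition of $\overline c_\xi$, passing to the limit in (2.3) yields $c(x,\cdot)\in\mathcal S(\xi)$. Since $c(x,x)=0$, this proves "$\le$".

Conversely, the functions $c_{R_\varepsilon\xi}$ are bounded and equicontinuous, by symmetry and (2.2). Along a sequence $\varepsilon\to0$ they therefore converge uniformly to some $c\le\overline c_\xi$. For $v\in\mathcal S(\xi)$, integrating the first estimate of (2.4) along paths gives $R_\varepsilon v(y)-R_\varepsilon v(x)\le c_{R_\varepsilon\xi}(x,y)$. In the limit, $v(y)-v(x)\le\overline c_\xi(x,y)$.

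Continuity now follows from (2.2), and concavity from the convexity of $\{(v,\xi):v\in\mathcal S(\xi)\}$. □

## 3 The discrete problem

### 3.1 The grid

Throughout, $h$ is small and tends to $0$ along an arbitrary sequence. Consider the graph on $\Omega\cap h\mathbb Z^2$ in which points at distance $h$ are neighbours. One may also use $\overline\Omega\cap h\mathbb Z^2$, with the same proofs.

Call a point of $\Omega$ *deep* if its distance to $\partial\Omega$ exceeds $2h$. The segment between two deep points consists of deep points, so the closed lattice squares that it meets lie in $\Omega$. Hence all deep lattice points belong to one connected component $G_h$ of the graph. Its elements are called *nodes*.

Fast Marching distances are all finite only if the graph is connected, as [5] tacitly assumes, and in that case $G_h$ is the whole grid. Passing to $G_h$ also covers domains in which a sharp corner isolates some lattice points.

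The *cell* of $z\in h\mathbb Z^2$ is $\Omega\cap(z+[-h/2,h/2)^2)$. Let $L_h\subset L^p_+$ be the set of nonnegative functions that are constant on each cell. For $\xi\in L_h$ and $z\in G_h$, we write $\xi(z)$ for the value of $\xi$ on the cell of $z$.

The next lemma serves only to handle the boundary, and is obvious for a square aligned with the lattice.

**Lemma 3.1.** *(i) Every point of $\overline\Omega$ is within $Ch$ of a node, and the cell of every node has area at least $h^2/C$.*

*(ii) Any two nodes $z,z'$ are joined in $G_h$ by a path of $|z-z'|_1/h$ steps.*

*Proof.* (i) Fix a ball $B\subset\Omega$ of radius $r$, and let $d=\operatorname{diam}\Omega$. For $x\in\overline\Omega$ and $0<t\le1$, the ball $(1-t)x+tB$ has radius $tr$, lies in $\Omega$, and stays within $td$ of $x$. For $t=3h/r$ it contains a deep lattice point. For $t=h/(3d)$ and $x\in G_h$ it lies in the cell of $x$.

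(ii) It suffices to show that a shortest path contains no two opposite steps. If it does, choose such a pair as close together along the path as possible. The steps between them, if any, are then all equal. Deleting the pair replaces this portion by a straight path with the same endpoints, which stays in $G_h$ by convexity. The new path is shorter, a contradiction. □

### 3.2 The Fast Marching functional

Let $(e_1,e_2)$ be the standard basis. For $u:G_h\to\mathbb R$, the upwind slope of Rouy and Tourin [12] is
$$D_hu(z)=\frac1h\Big(\sum_{k=1}^2\max\{u(z)-u(z-he_k),\ u(z)-u(z+he_k),\ 0\}^2\Big)^{1/2}, \tag{3.1}$$
where neighbours outside $G_h$ are omitted. Given $\xi\in L_h$ and a source $S\in G_h$, the Fast Marching Method computes a function $U=c^h_\xi(S,\cdot)$ with
$$U(S)=0,\qquad D_hU=\xi\quad\text{on }G_h\setminus\{S\}.$$
It accepts the nodes one at a time, starting from $S$. In this order $U$ is nondecreasing, and every node other than $S$ has an earlier neighbour [13].

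These are the only properties of the method that we need. They persist under the limit $\xi+\delta\downarrow\xi$, since there are finitely many orders, so metrics with zeros require no separate treatment.

The set of discrete subsolutions is $\mathcal S_h(\xi)=\{u:\ D_hu\le\xi\text{ on }G_h\}$.

**Lemma 3.2.** *For $\xi\in L_h$ and $S,T\in G_h$,*
$$c^h_\xi(S,T)=\max\{u(T)-u(S):\ u\in\mathcal S_h(\xi)\},$$
*and $c^h_\xi(S,\cdot)$ attains the maximum. In particular, $c^h_\xi(S,T)$ is nondecreasing, concave and upper semicontinuous in $\xi$.*

*Proof.* Since $U\ge0$, we have $D_hU(S)=0$, so $U\in\mathcal S_h(\xi)$. Let $u\in\mathcal S_h(\xi)$, and let $z$ be the earliest node at which $u-U$ is maximal.

Suppose $z\ne S$. Then $z$ has at least one earlier neighbour, and each earlier neighbour $z'$ satisfies
$$u(z)-u(z')>U(z)-U(z')\ge0.$$
Later neighbours contribute nothing to $D_hU(z)$. Hence $D_hu(z)>D_hU(z)=\xi(z)$, which is impossible. So $z=S$, and $u(T)-u(S)\le U(T)$.

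Monotonicity is now clear. The other two properties hold because the set $\{(u,\xi):u(S)=0,\ D_hu\le\xi\}$ is closed and convex, and on it $u$ stays bounded when $\xi$ does. □

Let $\gamma_h$ be any probability measures on $G_h\times G_h$ that converge weakly to $\gamma$. Let $\xi_0^h\in L_h$ take, on each cell, any value between the infimum and the supremum of $\xi_0$ on that cell. Since $\xi_0$ is bounded and continuous, $\xi_0^h\to\xi_0$ in $L^p$. The discrete functional is
$$J_h(\xi)=F(\xi)-\int c^h_\xi\,d\gamma_h\quad\text{if }\xi\in L_h\text{ and }\xi\ge\xi_0^h,\qquad J_h(\xi)=+\infty\quad\text{otherwise.}$$
This is the functional $J_N$ of [5], with the constraint of the dual problem written out. The constraint may also be dropped; see Remark 4.5.

## 4 $\Gamma$-convergence of the discrete functionals

### 4.1 From the grid to the domain

**Lemma 4.1.** *Let $\xi\in L_h$. Every $u\in\mathcal S_h(\xi)$ is the restriction to $G_h$ of some $\tilde u\in W^{1,p}(\Omega)$ with $\|\nabla\tilde u\|_p\le C\|\xi\|_p$. In particular, $0\le c^h_\xi\le C\|\xi\|_p$.*

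*Proof.* Give each point of $h\mathbb Z^2$ the value of $u$ at a nearest node. Cut each lattice square into two triangles, and let $\tilde u$ be the piecewise affine interpolant.

On a triangle containing $x\in\Omega$, the three interpolated values are values of $u$ at nodes within $Ch$ of $x$, by Lemma 3.1(i). By Lemma 3.1(ii), these nodes are joined by paths of at most $C$ steps. A step from $z$ to $z'$ changes $u$ by at most $h\max\{\xi(z),\xi(z')\}$. Hence, for a.e. $x\in\Omega$,
$$|\nabla\tilde u(x)|^p\le C\sum_{z\in G_h,\ |z-x|\le Ch}\xi(z)^p.$$
Integrating, and using the lower bound on the areas of the cells, we obtain
$$\|\nabla\tilde u\|_p^p\le Ch^2\sum_{z\in G_h}\xi(z)^p\le C\|\xi\|_p^p.$$
The bound on $c^h_\xi$ follows from Lemma 3.2 and (2.2). □

**Lemma 4.2.** *If $\xi_h\in L_h$ and $\xi_h\rightharpoonup\xi$ in $L^p$, then*
$$\limsup_{h\to0}\ \max_{G_h\times G_h}\big(c^h_{\xi_h}-\overline c_\xi\big)\le0.$$

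*Proof.* Pass to a subsequence realizing the limsup, let $(S_h,T_h)$ attain the maximum, and put $u_h=c^h_{\xi_h}(S_h,\cdot)$. By Lemma 4.1, we may assume that $\tilde u_h$ converges uniformly to some $v\in W^{1,p}(\Omega)$. Regard $u_h$ itself as constant on the cell of each node. Then $u_h\to v$ uniformly on compact subsets of $\Omega$.

Fix $\theta$ and $\varphi$ as in (2.3), and write $\theta_k=s_k|\theta_k|$ with $s_k=\pm1$. For small $h$, all lattice points within $2h$ of $\operatorname{supp}\varphi$ are nodes. So (3.1) and the Cauchy–Schwarz inequality give
$$\sum_{k=1}^2|\theta_k|\,\frac{u_h(x)-u_h(x-s_khe_k)}h\le\xi_h(x),\qquad x\in\operatorname{supp}\varphi.$$
Multiply by $\varphi$, integrate, and move the translations onto $\varphi$:
$$\int u_h(x)\sum_{k=1}^2|\theta_k|\,\frac{\varphi(x)-\varphi(x+s_khe_k)}h\,dx\le\int\xi_h\varphi.$$
The limit of this inequality is (2.3). Thus $v\in\mathcal S(\xi)$, and Lemma 2.2 gives
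$$c^h_{\xi_h}(S_h,T_h)=v(T_h)-v(S_h)+o(1)\le\overline c_\xi(S_h,T_h)+o(1).\qquad\square$$

### 4.2 From the domain to the grid

**Lemma 4.3.** *For every $\xi\in L^p_+$ there are $\eta_h\in L_h$ such that $\eta_h\to\xi$ strongly in $L^p$ and*
$$c^h_{\eta_h}\ge\overline c_\xi-Ch^{\beta/4}\|\xi\|_p\qquad\text{on }G_h\times G_h.$$

*Proof.* Take $\varepsilon=h^{1/4}$, so that $h\varepsilon^{-3}=\varepsilon$. Let $v\in\mathcal S(\xi)$ and $w=R_\varepsilon v$. The edges of the grid lie in $\overline\Omega$. By (2.4) and Taylor's formula, a difference quotient of $w$ at a node $z$ in direction $\pm e_k$ therefore has absolute value at most $|\partial_kw(z)|+C\varepsilon\|\xi\|_p$. Hence, for a constant $C_0$ depending only on the data,
$$D_hw(z)\le|\nabla w(z)|+C_0\varepsilon\|\xi\|_p\le R_\varepsilon\xi(z)+C_0\varepsilon\|\xi\|_p.$$
The right-hand side does not depend on $v$. Accordingly, on each cell $K$ we define
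$$\eta_h=\sup_KR_\varepsilon\xi+C_0\varepsilon\|\xi\|_p.$$
By Lemma 2.1, $|\eta_h-R_\varepsilon\xi|\le C\varepsilon\|\xi\|_p$, and so $\eta_h\to\xi$ in $L^p$. Since $w\in\mathcal S_h(\eta_h)$, Lemma 3.2 and (2.4) yield
$$c^h_{\eta_h}(S,T)\ge w(T)-w(S)\ge v(T)-v(S)-C\varepsilon^\beta\|\xi\|_p.$$
Take the supremum over $v$ and apply Lemma 2.2. □

### 4.3 The convergence theorem

**Theorem 4.4** ([5, Theorem 5.5]). *Under the assumptions of section 2.1, the functionals $J_h$ of section 3.2 $\Gamma$-converge to $J$ for the weak convergence of $L^p(\Omega)$. More precisely:*

*(i) if $\xi_h\rightharpoonup\xi$, then $\liminf J_h(\xi_h)\ge J(\xi)$;*

*(ii) every $\xi\in L^p(\Omega)$ is the strong limit of a sequence $\xi_h$ with $J_h(\xi_h)\to J(\xi)$.*

*Moreover, the $J_h$ are equi-coercive. The functionals $J_h$ and $J$ are strictly convex on their domains and have unique minimizers $\xi_h^*$ and $\xi^*$. Finally, $\xi_h^*\rightharpoonup\xi^*$ in $L^p$ and $\min J_h\to\min J$.*

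*Proof.* For $\xi\in L^p_+$, the continuity of $\overline c_\xi$ gives
$$\int\overline c_\xi\,d\gamma_h\to\int\overline c_\xi\,d\gamma. \tag{4.1}$$

(i) Passing to a subsequence, we may assume that every $J_h(\xi_h)$ is finite. Then $\xi_h\in L_h$ and $\xi_h\ge\xi_0^h$, so $\xi\ge\xi_0$. Lemma 4.2 and (4.1) give $\limsup\int c^h_{\xi_h}d\gamma_h\le\int\overline c_\xi\,d\gamma$. The weak lower semicontinuity of $F$ then proves (i).

(ii) If $J(\xi)=+\infty$, take $\xi_h=\xi$ and use (i). Otherwise take $\xi_h=\max\{\eta_h,\xi_0^h\}$, with $\eta_h$ from Lemma 4.3. Then $\xi_h\to\xi$ strongly, so $F(\xi_h)\to F(\xi)$. Since $c^h_{\xi_h}\ge c^h_{\eta_h}$, Lemma 4.3 and (4.1) give $\limsup J_h(\xi_h)\le J(\xi)$. Together with (i), this proves (ii).

Equi-coercivity follows from (2.1) and Lemma 4.1, which give
$$J_h(\xi)\ge C^{-1}\|\xi\|_p^p-C(1+\|\xi\|_p).$$

The distances are concave in $\xi$, so strict convexity need only be checked for $F$. It is clear on $\{\xi\ge\xi_0\}$. For $J_h$, consider a nonempty cell $K$ and values $\inf_K\xi_0\le s<t$. The set $\{x\in K:\xi_0(x)<t\}$ has positive measure, and for such $x$ the convex function $H^*(x,\cdot)$ is not affine on $[s,t]$. Hence $\int_KH^*(x,\cdot)\,dx$ is strictly convex on $[\inf_K\xi_0,\infty)$, as required.

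Each $J_h$ is coercive and lower semicontinuous on a closed subset of a finite-dimensional space. It therefore has a minimizer $\xi_h^*$, unique by strict convexity. These minimizers are bounded in $L^p$, because $\min J_h\le F(\xi_0^h)\le C$. If a subsequence converges weakly to $\xi^*$, then along it (i) and (ii) give, for every $\xi$,
$$J(\xi^*)\le\liminf\,\min J_h\le\limsup\,\min J_h\le J(\xi).$$
So $\xi^*$ is the unique minimizer of $J$, and the choice $\xi=\xi^*$ shows that the minima converge to $\min J$. The limits do not depend on the subsequence, so the whole sequences converge. □

**Remark 4.5.** The algorithm of [5] is written for $\xi_0=0$, where both constraints reduce to $\xi\ge0$. For general $\xi_0$, one may also define $J$ and $J_h$ with the sole constraint $\xi\ge0$. The proofs of (i), (ii) and equi-coercivity are unchanged, with $\xi_h=\eta_h$ in (ii).

Strict convexity can then fail, because $H^*$ vanishes below $\xi_0$. However, let $\xi_0^h$ be the cellwise infimum of $\xi_0$. Replacing $\xi$ by $\max\{\xi,\xi_0^h\}$ in $J_h$, or by $\max\{\xi,\xi_0\}$ in $J$, preserves $F$ and decreases no distance. The minimal values are thus the same as before, and this truncation sends every minimizer to the corresponding one of Theorem 4.4.
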